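# Mode Collapse in Wasserstein Generative Learning of Conditional Distributions: An Entropic Limit and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator can be estimated by matching joint distributions in Wasserstein distance. We study the exact minimizer of this objective when the predictor has $d$ irrelevant coordinates and $\log n\sim\alpha d$. We prove that the centered and rescaled empirical Wasserstein distance converges to an entropic transport cost, and we use this to identify the limit of the estimated generator. With a small weight on the predictor, the generator learns the marginal distribution of the response but not its conditional distribution. In a one-parameter Gaussian model, it is inconsistent for every $\alpha$ and every weight that is not superpolynomially small. It ignores its noise for all such weights if and only if $\alpha$ is at most the mutual information between predictor and response. A debiased objective recovers the joint distribution for every $\alpha>0$.

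**Keywords:** Conditional distribution; Entropic optimal transport; Generative learning; Mode collapse; Random matching.

## 1 Introduction

A conditional generator is a function $G$ such that, for a reference noise $\eta$, the variable $G(\eta,x)$ has the distribution of a response $Y$ given $X=x$. Liu et al. (2021) estimate it by minimizing the Wasserstein distance between the empirical distributions of $(X_i,Y_i)$ and $(X_i,G(\eta_i,X_i))$. They conclude by suggesting that sparsity be used against the curse of dimensionality. We analyze this estimator in a sparse high-dimensional model. It can be inconsistent even when the generator is told which covariates matter and the sample size is exponential in the dimension.

Most of the statistical theory treats fixed dimension. Minimax rates for conditional distributions are given by Tang and Yang (2025) and Park et al. (2026). Optimal rates for Wasserstein generative adversarial networks use restricted discriminators (Stéphanovitch et al., 2024). Chae (2022) notes that the exact Wasserstein minimizer over a small generator class is difficult to analyze.

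In practice, conditional generators often produce realistic outputs while ignoring their noise (Isola et al., 2017). This is called mode collapse. It has been attributed to restricted discriminators and imperfect optimization (Arandjelovic et al., 2026), and to having only one response per predictor (Adler and Öktem, 2018). Without conditioning, Stanczuk et al. (2021) relate empirical Wasserstein minimization to geometric medians. To our knowledge, neither the limit of the estimator nor a threshold for collapse was known.

We obtain four results. First, irrelevant coordinates turn the empirical Wasserstein distance into an entropic transport cost with an explicit temperature (Theorem 3.1). Second, for small weights on the predictor, the estimated generator solves an explicit variational problem. Its solution can run the heat flow backward in the predictor, or be a deterministic transport map with exactly the right marginal (Theorems 3.2 and 3.3). Third, in the Gaussian linear model collapse is unavoidable precisely up to
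$$\log n\sim d\cdot I(X;Y),$$
where $I$ is mutual information (Theorem 3.4). Finally, the entropic limit shows how to remove the bias (Corollary 3.5).

Several related ideas are known. Entropic transport arises from Gumbel utilities in matching markets (Galichon and Salanié, 2022), and it is linked to deconvolution (Rigollet and Weed, 2018) and to the geometry of spheres (Bai et al., 2023). Talagrand (1992) studies matching in many dimensions with $n\to\infty$ first. Our proof uses the infinite tree of Aldous (2001) and the local improvement method of Nguyen and Onak (2008). The new step is that rescaling by the entropic optimal coupling makes the local limit of the matching problem independent of the two distributions.

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Method

### 2.1 Conditional sampling with irrelevant covariates

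Let $X=(S,\xi)$. The relevant covariates $S\in\mathbb R^s$ and the response $Y\in\mathbb R^q$ have a fixed joint law $P$, with marginals $P_S$ and $P_Y$. The vector $\xi$ is independent of $(S,Y)$ and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

We give the generator full knowledge of the sparsity pattern, so it has the form $G(\eta,S)$ with $\eta$ standard normal. Write $P_G$ for the law of $(S,G(\eta,S))$. By the noise-outsourcing lemma (Kallenberg, 2002), some $G$ has $P_G=P$.

### 2.2 The Wasserstein objective

For a weight $\lambda>0$, which may depend on $n$, let $\|(x,y)\|_\lambda=(\lambda^2|x|^2+|y|^2)^{1/2}$. Given independent copies $(X_i,Y_i,\eta_i)$, put $\tilde Y_i=G(\eta_i,S_i)$ and
$$\mathcal L_n(G)=\sup_D\frac1n\sum_{i=1}^n\{D(X_i,\tilde Y_i)-D(X_i,Y_i)\}
=\min_\pi\frac1n\sum_{i=1}^n\|(X_i-X_{\pi(i)},\,Y_i-\tilde Y_{\pi(i)})\|_\lambda .$$
Here $D$ ranges over the 1-Lipschitz functions and $\pi$ over permutations. For $\lambda=1$ this is the objective of Liu et al. (2021) with an exact discriminator. Let $\hat G$ minimize $\mathcal L_n$ over a class $\mathcal G_n$.

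Large weights fail for an elementary reason, which is essentially that of Adler and Öktem (2018).

**Lemma 2.1.** *If $d\to\infty$ and $\log n=O(d)$, there is $c>0$ such that, with probability tending to one, for all $G$ and $\lambda$,*
$$\frac1n\sum_i\min\{c\lambda\sqrt d,\,|Y_i-\tilde Y_i|\}\le\mathcal L_n(G)\le\frac1n\sum_i|Y_i-\tilde Y_i| .$$

Indeed, a union bound gives $|\xi_i-\xi_j|\ge c\sqrt d$ for all $i\ne j$, and the identity permutation gives the upper bound. So when $\lambda\sqrt d\to\infty$, and in particular when $\lambda=1$, the method reduces to least absolute deviation regression. The obvious remedy is to decrease $\lambda$. We show that this uncovers a second source of collapse.

## 3 High-dimensional error analysis

Throughout, $n\to\infty$ and $(\log n)/d\to\alpha\in(0,\infty)$. We assume $\lambda\ge d^{-k}$ for some fixed $k$. Define
$$\rho=\sqrt{1-e^{-2\alpha}},\qquad \beta=\frac{\rho}{1-\rho^2}.$$
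Let $\bar F(t)=\mathbb P(\langle\xi_1,\xi_2\rangle/d>t)$, define $\rho_n$ by $\bar F(\rho_n)=1/n$, and put $R_n=\sqrt{2d(1-\rho_n)}$. Then $\rho_n\to\rho$, and $R_n$ is the typical nearest neighbor distance.

For a cost $c\ge0$, the entropic transport cost is
$$\mathcal E(\mu,\nu;c)=\inf\{I(A;B)+\mathbb Ec(A,B):A\sim\mu,\ B\sim\nu\}.$$
We write $\mathcal E_\beta(\mu,\nu)$ when $c(a,b)=\beta|a-b|^2/2$.

### 3.1 The entropic limit

**Theorem 3.1.** *There is an absolute constant $a_*$ with the following property. Let $\mu,\nu$ be laws on a fixed Euclidean space with finite fourth moments. Let $\mu_n,\nu_n$ be the empirical measures of independent samples of size $n$ from $\mu\otimes P_\xi$ and $\nu\otimes P_\xi$. Then*
$$\beta R_n\{W_1(\mu_n,\nu_n)-R_n\}\longrightarrow a_*+\mathcal E_\beta(\mu,\nu)\quad\text{in probability.}$$

The two laws enter only through a term of order $d^{-1/2}$ in a distance of order $d^{1/2}$. This term determines the minimizer, and $\mathcal E_\beta(\mu,\cdot)$ is generally not minimized at $\mu$.

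### 3.2 The limit of the estimated generator

**Assumption 1.** $P$ has a finite fourth moment, and $Y$ given $S$ has a uniformly bounded density.

**Assumption 2.** $\log|\mathcal G_n|\le\sqrt n$, and $\|G\|_\infty\le n^{1/8}$ for all $G\in\mathcal G_n$.

**Assumption 3.** For every $j$, $\sup_Q\min_{G\in\mathcal G_n}W_1(P_G,Q)=O(d^{-j})$. The supremum is over laws with first marginal $P_S$ and $\int|y|^2dQ\le d$.

Assumption 2 prevents memorization, and Assumption 3 removes approximation error. Both hold, for example, for histogram generators with mesh $e^{-\sqrt d}$, range $e^{\sqrt d}$ and finite-precision probabilities.

For a coupling $Q$ of $P_S$ and $P_Y$, define
$$J(Q)=\inf\Big\{I(S;S'\mid Y)+\frac\beta2\mathbb E|S-S'|^2:\ (S,Y)\sim P,\ (S',Y)\sim Q\Big\}.$$
Set $J(Q)=\infty$ for all other laws. Minimizing $J$ is a conditional form of the rate–distortion–perception problem of Blau and Michaeli (2019).

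**Theorem 3.2.** *Suppose Assumptions 1–3 hold and $\lambda d^{1/2+1/q}\to0$. Then $J$ has a minimizer, and the bounded Lipschitz distance from $P_{\hat G}$ to the set of minimizers tends to zero in probability. In particular, the generated response has limiting marginal law $P_Y$.*

The next theorem describes the minimizers. Let $\bar s(y)=\mathbb E(S\mid Y=y)$.

**Theorem 3.3.** *Suppose Assumption 1 holds.*

*(a) Suppose $P$ has compact support, $P\ge c\,P_S\otimes P_Y$ for some $c>0$, and $S,Y$ are dependent. Then $P$ does not minimize $J$ for any $\alpha$.*

*(b) Suppose $P_S=N(0,I_s)$ and some kernel $Q^*$ satisfies*
$$P(\cdot\mid S=u)=\mathbb E\,Q^*(\cdot\mid\rho u+\sqrt{1-\rho^2}\,Z),\qquad Z\sim N(0,I_s).$$
*Then $P_S\otimes Q^*$ is the unique minimizer.*

*(c) Suppose $\mathbb E(e^{\langle u,S-\bar s(Y)\rangle}\mid Y)\le e^{v|u|^2/2}$ for all $u$. Suppose also that $\nabla\phi(\bar s(Y))\sim P_S$ for a convex $\phi$ with $L$-Lipschitz gradient. If $\beta Lv<1$, the unique minimizer is the law of $(\nabla\phi(\bar s(Y)),Y)$.*

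*(d) Suppose $P_S$ has a density and $\bar s$ is injective. As $\alpha\downarrow0$, the minimizers converge weakly to the law of $(S,\bar s^{-1}(\mathsf T(S)))$, where $\mathsf T$ is the Brenier map from $P_S$ to the law of $\bar s(Y)$.*

In (b), the estimator inverts an Ornstein–Uhlenbeck smoothing of the predictor, as if correcting a measurement error that is not there. In (c), suppose $\nabla\phi\circ\bar s$ has an inverse $g$. Then Theorem 3.2 gives $\hat G(\eta,S)\to g(S)$ in probability, with $g(S)\sim P_Y$. The output has the correct marginal distribution and no conditional variability.

### 3.3 A sharp threshold for mode collapse

In the linear model we can treat all weights. Let $S,Z,\eta$ be independent standard normal variables, let $0<\theta<1$, and put
$$Y=\theta S+\sqrt{1-\theta^2}\,Z,\qquad G_b(\eta,S)=bS+\sqrt{1-b^2}\,\eta,\quad -1\le b\le1 .$$
The correct generator is $G_\theta$, and $G_1$ ignores its noise. Let $\hat b$ minimize $\mathcal L_n(G_b)$.

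**Theorem 3.4.** *Let $b_*=\min(1,\theta/\rho)$, so that $b_*>\theta$.*

*(a) For every sequence of weights, $\hat b\ge b_*-o_{\mathbb P}(1)$.*

*(b) If $\lambda d^{3/2}\to0$, then $\hat b\to b_*$ in probability. If $\lambda d^{3/2}\to\infty$, then $\hat b\to1$ in probability.*

*Hence the estimator is always inconsistent, and $\hat b\to1$ for every sequence of weights if and only if*
$$\alpha\le I(X;Y)=-\tfrac12\log(1-\theta^2).$$

For example, if the predictor explains half of the variance, the threshold is $n=2^{d/2+o(d)}$, although only one parameter is estimated. By Theorem 3.3(b) and (c), the rich classes of Theorem 3.2 also have the limit $P_{G_{b_*}}$. In particular, the constant in the condition $\beta Lv<1$ is sharp.

### 3.4 Removing the bias

Theorem 3.1 suggests the correction used by Salimans et al. (2018) and Genevay et al. (2018), applied here to the unregularized distance with $\lambda=1$. Let $\hat P$ be the empirical law of the $(X_i,Y_i)$. Let $\hat Q_G,\hat Q_G'$ be the empirical laws of $(X,G(\eta,S))$ computed from two further independent samples of $(X,\eta)$ of size $n$.

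**Corollary 3.5.** *Suppose $P$ has compact support, Assumption 2 holds, the generators are uniformly bounded, and $\min_GW_1(P_G,P)\to0$. Let $\check G$ minimize*
$$W_1(\hat P,\hat Q_G)-\tfrac12W_1(\hat Q_G,\hat Q_G').$$
*Then $W_1(P_{\check G},P)\to0$ in probability for every $\alpha>0$.*

## 4 Discussion

Conditional mode collapse can occur at the global optimum, with a correctly specified generator and an exact discriminator. Sparsity of the generator does not prevent it. This suggests that the good results of Liu et al. (2021) with 100 covariates depend on their trained discriminator being far from exact.

Our analysis uses the spherical symmetry of $\xi$ and, as in the original method, one noise draw per observation. Only Lemma 2.1 covers $\log n=o(d)$. Weights between $d^{-1/2-1/q}$ and $d^{-1/2}$ are treated only in the linear model.

# Appendices

## A A high level description of the analysis

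Put
$$\beta_n=\frac{\rho_n}{1-\rho_n^2},\qquad r_n=\lambda R_n,\qquad \varepsilon_n=\frac{\lambda}{\beta_nR_n}\asymp\frac{r_n}d,\qquad \delta^2=\frac{\lambda^2}{\beta_n},\qquad M=\log^2d .$$

Consider left points $(\xi_i,A_i)$ and right points $(\xi_j',B_j)$. The pairs of *types* $(A_i,B_i)$ are i.i.d. and independent of the sphere points, with marginals $\mu,\nu$ on $\mathbb R^{s+q}$. Either $\xi_i'=\xi_i$ for all $i$ (the paired design), or the two sphere samples are independent (the unpaired design). Define
$$t_{ij}=\langle\xi_i,\xi_j'\rangle/d,\qquad U_{ij}=n\bar F(t_{ij}),\qquad z_{ij}=\beta_nd(\rho_n-t_{ij}),$$
$$c_n((u,y),(u',y'))=\frac{\beta_n}2|u-u'|^2+\frac{|y-y'|^2}{2\delta^2}.$$
We call $t_{ij}$ the overlap. For $i\ne j$, $U_{ij}$ is uniform on $[0,n]$. The distance between left point $i$ and right point $j$ is exactly $r_n+\varepsilon_nw_{ij}$, where
$$w_{ij}=\psi(z_{ij}+c_n(A_i,B_j)),\qquad \psi(z)=\frac{2z}{1+\sqrt{1+2z/(\beta_nR_n^2)}} .$$
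The function $\psi$ is increasing, with $\psi(z)\le z$ everywhere and $\psi(z)\ge2z$ for $z\le0$. Also $\psi(z)=z+o(1)$ uniformly for $|z|=O(M)$.

The overlap of independent points has the log-concave density proportional to $(1-t^2)^{(d-3)/2}$. Integration by parts shows that its hazard rate is $(1+O(1/d))\,td/(1-t^2)$, locally uniformly on $(0,1)$. Hence $\log U_{ij}$ is an increasing concave function of $z_{ij}$ that vanishes at zero, and
$$z_{ij}=\log U_{ij}+o(1)\ \text{ if }|\log U_{ij}|\le3M,\qquad z_{ij}\ge2\log U_{ij}\ \text{ if }U_{ij}\le1. \tag{A.1}$$

Thus $w_{ij}\approx\log U_{ij}+c_n$. If $\kappa(a,b)=e^{u(a)+v(b)-c_n(a,b)}$ is the density of the entropic optimal coupling, then
$$\log U_{ij}+c_n=\log(U_{ij}/\kappa)+u(A_i)+v(B_j).$$
The last two terms contribute equally to every permutation, and their mean is the entropic cost. The labels $U_{ij}/\kappa$ have a local limit that does not depend on $\mu,\nu$. The following proposition makes this precise.

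**Proposition A.1.** *There is an absolute constant $a_*$ such that the following hold in both designs, uniformly in $d^{-k}\le\lambda\le1$ and in the law of the types.*

*(a)* $\displaystyle \mathbb E\min_\pi\frac1n\sum_{i\le n}w_{i\pi(i)}\ge a_*+\mathcal E(\mu,\nu;c_n\wedge M)-\mathbb E(3M-w_{11})_+-o(1).$

*(b) If $\mu,\nu$ have fourth moments at most $d^k$ and $n/k\le m\le n$, then the first $m$ points on each side satisfy*
$$\mathbb E\min_\pi\frac1m\sum_{i\le m}w_{i\pi(i)}\le a_*+\log(n/m)+\mathcal E(\mu,\nu;c_n)+o(1).$$

## B Supporting lemmas and proofs

We use three known facts.

**(F1)** For a measurable cost $0\le c\le M$, there are $u,v$ such that $e^{u(a)+v(b)-c(a,b)}$ is the density of a coupling with respect to $\mu\otimes\nu$, and $\mathcal E(\mu,\nu;c)=\int u\,d\mu+\int v\,d\nu$ (Nutz, 2021). If we normalize $\int e^vd\nu=1$, the marginal equations give $0\le u\le M$ and $|v|\le M$.

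**(F2)** For laws on a compact Euclidean set, let
$$\mathcal D(\mu,\nu)=\mathcal E_\beta(\mu,\nu)-\tfrac12\mathcal E_\beta(\mu,\mu)-\tfrac12\mathcal E_\beta(\nu,\nu).$$
Then $\mathcal D\ge0$, and $\mathcal D$ is convex and differentiable along segments in $\nu$. Moreover, $\mathcal D(\mu,\nu_j)\to0$ if and only if $\nu_j\to\mu$ weakly. The map $\nu\mapsto\mathcal E_\beta(\nu,\nu)$ is weakly continuous and strictly concave (Feydy et al., 2019).

**(F3)** Suppose laws converge weakly and the marginal of one variable is fixed. Then integrals converge for bounded functions that are measurable in that variable and continuous in the others.

By (F3), $I(S;S'\mid Y)$ is weakly lower semicontinuous when the law of $(S,Y)$ is fixed. Indeed, it is the supremum over bounded continuous $f$ of
$$\mathbb Ef(S,S',Y)-\mathbb E\int(e^{f(u,S',Y)}-1)\,P(du\mid Y).$$

### B.1 Approximation by a tree

Let $\kappa$ be the density of a coupling $\gamma$ with respect to $\mu\otimes\nu$. Give the edge $ij$ the *label* $V_{ij}=U_{ij}/\kappa(A_i,B_j)$ for $i\ne j$, and put $V_{ii}=\infty$. The $(\Delta,\ell)$-ball of a vertex is its ball of radius $\ell$ in the bipartite graph of edges with label at most $\Delta$.

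In the Poisson weighted infinite tree, the labels of the edges from each vertex to its children form an independent unit-rate Poisson process on $(0,\infty)$. We attach types independently of the labels. The root has type law $\mu$, sides alternate, and each child's type is drawn from the conditional law under $\gamma$ given its parent's type.

**Lemma B.1.** *Suppose $\kappa\le e^{\sqrt d}$, $\Delta\le d^{O(1)}$ and $\ell=O(\log d)$. For large $n$, the $(\Delta,\ell)$-balls of left vertex 1 and of the root, with their labels and types, are within $e^{-\sqrt d/2}$ in total variation.*

*Proof.* Add sphere points to the tree. The root gets a uniform point. The children of a left vertex $(\xi,a)$ form a Poisson process with intensity
$$n\,\mathbb 1\{n\bar F(\langle\xi,\xi'\rangle/d)\le\Delta\kappa(a,b)\}\,P_\xi(d\xi')\,\nu(db),$$
and symmetrically for right vertices. In the coordinates $(V,b)$ this intensity is $dV\,\kappa(a,b)\nu(db)$ on $V\le\Delta$, as required.

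Fix $\zeta>0$ with $\rho':=(\rho+\zeta)^2+\zeta<\rho$. Call the tree of depth $\ell$ *good* if it has $N\le e^{\sqrt d}$ vertices and all nonadjacent vertices have overlap at most $\rho'$. The size condition fails with probability at most $(1+\Delta)^\ell e^{-\sqrt d}$.

Reveal the vertices in breadth-first order. The expected number of children having overlap above $\rho+\zeta$ with a given parent is at most $n\bar F(\rho+\zeta)\le e^{-cd}$. Given its overlap $t$ with its parent, a child is uniform on a subsphere. Its overlap with any other earlier vertex is therefore within $\zeta$ of $t$ times the parent's overlap with that vertex, except with probability $e^{-cd}$. By induction, all overlaps are at most $\rho+\zeta$ in absolute value, and those of nonadjacent vertices are at most $\rho'$. The total exceptional probability is $O(e^{2\sqrt d-cd})$.

Now fix a good tree with $N'$ vertices of depth less than $\ell$, which we call interior. Its density under the tree law is $n^{N-1}e^{-\Delta N'}$. In the finite graph, distinct indices can be assigned to its nonroot vertices in $(n-1)\cdots(n-N+1)$ ways.

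Every edge of the graph has $U_{ij}\le\Delta e^{\sqrt d}$, and hence overlap at least $\rho-o(1)>\rho'$. So there are no extra edges among the chosen vertices. In the paired design, each chosen vertex also has a copy on the opposite side. Among the chosen vertices, this copy could only be joined to tree neighbors of the original. Those lie on the same side as the copy, so no such edge exists.

A fresh point on the opposite side is joined to a given interior vertex with probability $\Delta/n$. In either design, therefore, no remaining point is joined to an interior vertex with probability at least $(1-N'\Delta/n)^n$. The ratio of the two densities on good trees is thus at least $1-O(N^2(1+\Delta)^2/n)$, which proves the lemma. ∎

### B.2 Local matching rules

Give the vertices independent uniform marks. A *$(\Delta,\ell)$-rule* produces a matching in any labeled graph, using only edges with label at most $\Delta$, such that the partner of each vertex is determined by its marked $(\Delta,\ell)$-ball. Rules do not see types.

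Let $V_o$ be the label of the matched edge at the root of the tree, with $V_o=\infty$ if the root is unmatched. For $T\ge1$, let $g_T(V)$ be $\log V$ truncated to $[-T,T]$. Define
$$a_T=\inf\{\mathbb Eg_T(V_o):(e^T,\ell)\text{-rules},\ \ell<\infty\}.$$

**Lemma B.2.** *Fix $T\ge1$.*

*(a) Uniformly over $\kappa\le e^{\sqrt d}$, we have $\mathbb E\min_\pi n^{-1}\sum_ig_T(V_{i\pi(i)})\ge a_T-o(1)$.*

*(b) For each fixed $j$, there is a $(d^{O(1)},O(\log d))$-rule with $\mathbb P(V_o=\infty)\le d^{-j}$ and*
$$\mathbb E(\log V_o;\,V_o<\infty)\le a_T+Ce^{-T/2},$$
*where $C$ is absolute.*

*Proof.* (a) Give each edge the gain $T-g_T(V)\in[0,2T]$. The minimum in (a) equals $T$ minus $1/n$ times the largest gain of a matching. Keep only the edges with $V\le e^T$, and then delete those at vertices of degree above $D$. By Markov's inequality, the largest gain drops by at most $4Tne^T/D$ in expectation.

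A *move* inserts at most $K$ disjoint edges lying on a path of length at most $2K$, and deletes the matching edges they touch. Suppose the current matching falls short of the optimum by $\Gamma$. Cut its symmetric difference with an optimal matching into pieces with at most $K$ optimal edges each. This takes at most $2n/K$ cuts, and each cut charges one current edge twice. So the gains of all improving moves sum to at least $\Gamma-4Tn/K$.

In each round, activate every improving move independently with probability $p$, using the marks. Execute an active move if no other active move is within distance two. For small $p=p(D,K)$, every improving move is executed with probability at least $p/2$, and the gains of executed moves add. Hence $\mathbb E\Gamma$ decreases by at least $(p/2)(\mathbb E\Gamma-4Tn/K)$.

After a number of rounds depending only on $T,D,K$, we have $\mathbb E\Gamma\le5Tn/K$. This procedure is a rule of bounded radius. By Lemma B.1 and exchangeability, its expected cost per left vertex is at least $a_T-o(1)$. Let $D,K\to\infty$.

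(b) Start from an $(e^T,\ell)$-rule with $\mathbb Eg_T(V_o)\le a_T+e^{-T}$, and put $\Delta_0=e^T$. Let $p_i$ be the probability that the root is unmatched after $i$ further rounds. In the next round, put $\Delta_{i+1}=\Delta_i+1/p_i$. Form the graph of edges between unmatched vertices with labels in $(\Delta_i,\Delta_{i+1}]$, and add its isolated edges to the matching.

The status of a vertex before this round depends only on its component under labels at most $\Delta_i$. In the tree, the components reached from the root by the new edges are independent copies of the root's component. So an unmatched root has a Poisson(1) number of neighbors in the new graph, and each has an independent Poisson(1) number of further neighbors. It follows that
$$p_{i+1}=(1-e^{-2})p_i,\qquad \Delta_{i+1}\le e^T+e^2/p_i .$$

Stop when $p_i\le d^{-j}$. This takes $O(\log d)$ rounds, and each adds two to the radius. Since $\log(1+x)\le\sqrt x$, the added edges cost at most
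$$\sum_i(p_i-p_{i+1})\log\Delta_{i+1}\le Tp_0+e^{-T/2}\sum_i\sqrt{p_i}\le Tp_0+Ce^{-T/2}.$$
The term $Tp_0$ was already counted in $\mathbb Eg_T(V_o)$. ∎

### B.3 Proof of Proposition A.1

*Lower bound.* Apply (F1) to $c_n\wedge M$, and let $\kappa\le e^{2M}$ be the resulting density. Fix $T$. For large $n$ we have $u+v+T\le3M$. We claim that, for $i\ne j$,
$$w_{ij}\ge u(A_i)+v(B_j)+g_T(V_{ij})-e_{ij}-o(1),$$
where
$$e_{ij}=(-T-\log V_{ij})_++5|\log U_{ij}|\,\mathbb 1\{U_{ij}<e^{-3M}\}.$$
There are three cases.

- If $|\log U_{ij}|\le3M$, use (A.1) and $\log U_{ij}+c_n\wedge M=\log V_{ij}+u+v$.
- If $\log U_{ij}>3M$, then $w_{ij}\ge3M-o(1)$ by monotonicity.
- If $\log U_{ij}<-3M$, then $w_{ij}\ge2z_{ij}\ge4\log U_{ij}$.

For $i=j$ the claim holds with $e_{ii}=(3M-w_{ii})_+$. The off-diagonal $U_{ij}$ and $V_{ij}$ have densities at most $1/n$, so $\mathbb E\sum_{j\ne1}e_{1j}\le e^{-T}+o(1)$. Sum along a permutation and apply Lemma B.2(a). This proves (a) with $a_T-e^{-T}$ in place of $a_*$.

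*Upper bound.* Let $(A,B)$ be a nearly optimal coupling. We first arrange that its density is bounded. Round $B$ to a grid of mesh $d^{-j}$ in $[-d^j,d^j]^{s+q}$, and with probability $d^{-4j}$ replace the result by a uniform grid point. Call the outcome $\bar B$. Draw $B^*$ from the law of $B$ given $\bar B$, conditionally independently of $(A,B)$.

Then $B^*\sim\nu$ and $I(A;B^*)\le I(A;B)$. The density $\kappa$ of $(A,B^*)$ is at most $\max_x1/\mathbb P(\bar B=x)=d^{O(1)}$. Also $\mathbb E|B-B^*|^2=O(d^{k-2j})$, so the expected cost changes by $o(1)$ when $j$ is large.

Run the rule of Lemma B.2(b) on the first $m$ points, with labels $V_{ij}=(m/n)U_{ij}/\kappa$. Complete the resulting matching arbitrarily. Since $w_{ij}\le d^{O(1)}(1+|A_i|^2+|B_j|^2)$, the Cauchy–Schwarz inequality shows that the completion costs $o(1)$, provided the unmatched probability is a sufficiently small power of $1/d$.

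Edges chosen by the rule have $\log U_{ij}\le O(\log d)$. By (A.1), they satisfy
$$w_{ij}\le\max(\log U_{ij},-M)+c_n(A_i,B_j)+o(1).$$
At left vertex 1 the right side has second moment $d^{O(1)}$, by exchangeability, and the same holds at the root of the tree. By Lemma B.1, we may therefore compute its mean on the tree.

There, removing the truncation at $-M$ changes the mean by at most $e^{-M}$. The types on the matched edge have the law of $(A,B^*)$, independently of the labels. Since $\log U=\log V+\log\kappa+\log(n/m)$, the mean is at most
$$a_T+Ce^{-T/2}+\log(n/m)+I(A;B^*)+\mathbb Ec_n(A,B^*)+o(1).$$
This proves (b) with $a_T+Ce^{-T/2}$ in place of $a_*$.

*The constant.* In the unpaired design,
$$\mathbb E(3M-w_{11})_+\le O(d)\,e^{O(M)}/n\to0. \tag{B.1}$$
Applying both bounds with constant types gives $a_{T'}-e^{-T'}\le a_T+Ce^{-T/2}$ for all $T,T'$. Hence $a_T$ has a finite limit $a_*$. Let $T\to\infty$. ∎

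### B.4 Concentration and small weights

**Lemma B.3.** *Suppose $P$ has a finite fourth moment, Assumption 2 holds, and $\lambda\le1$. Then*
$$\mathbb E\sup_G|\mathcal L_n(G)-\mathbb E\mathcal L_n(G)|=O(n^{-1/8}).$$
*The same holds for the family $G_b$ and for the objective of Corollary 3.5.*

*Proof.* Clip $S_i$ and $Y_i$ at $n^{1/8}$ in the matching cost. Uniformly in $G$, this changes the objective by an amount with mean $O(n^{-3/8})$. One observation then changes the objective by $O(n^{-7/8})$. McDiarmid's inequality and a union bound give the claim.

For $G_b$, first round $b$ to a multiple of $1/n$ and clip the output at $n^{1/8}$. This changes the objective uniformly by an amount with mean $O(n^{-1/2})$. ∎

With probability tending to one, the estimator therefore minimizes $\mathbb E\mathcal L_n$ up to $n^{-1/10}=o(\varepsilon_n)$. It suffices to study deterministic sequences with this property, which we call *near-minimizers*.

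Take $A=(S,Y)$ and $B=(S,\tilde Y)$, so that $\varepsilon_nw_{11}=|Y-\tilde Y|-r_n$. Assumption 1 gives $\mathbb P(|Y-\tilde Y|\le2r_n)=O(r_n^q)$. Proposition A.1(a) then yields, uniformly in $G$,
$$\mathbb E\mathcal L_n(G)\ge\mathbb E\min(r_n,|Y-\tilde Y|)+\varepsilon_n\{a_*+\mathcal E(P,P_G;c_n\wedge M)\}-o(\varepsilon_n+r_n^{q+1}). \tag{B.2}$$

Let $h(Y)$ be the differential entropy of $Y$, and put $H_n=h(Y)-\frac q2\log(2\pi\delta^2)=O(\log d)$.

**Lemma B.4.** *Suppose Assumption 1 holds and $\lambda\le d^{-1/4}$.*

*(a) Suppose the laws $Q_n$ have first marginal $P_S$ and $\mathcal E(P,Q_n;c_n\wedge M)\le H_n+K+o(1)$ for a constant $K$. Then $(Q_n)$ is tight, and every limit point $Q$ satisfies $J(Q)\le K$.*

*(b) There are laws $Q_n$ with first marginal $P_S$ and bounded fourth moments such that $\mathcal E(P,Q_n;c_n)\le H_n+\inf J+o(1)$.*

*Proof.* (a) Let $((S,Y),(S',Y'))$ be a nearly optimal coupling. Let $c^S$ and $c^Y$ be the two terms of $c_n$, each truncated at $M/2$. By the chain rule,
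$$\{I(Y;Y')+\mathbb Ec^Y\}+\{I(S;S'\mid Y)+\mathbb Ec^S\}\le H_n+K+o(1).$$
In particular $\mathbb Ec^Y=o(M)$. Since $\delta\sqrt M\to0$, we get $Y'-Y\to0$ in probability, which gives tightness.

Let $p$ be the density of $Y$. For $\zeta>0$, put
$$f(y,y')=-c^Y(y,y')-\log(p(y)\vee\zeta)-\tfrac q2\log(2\pi\delta^2).$$
Then $\int e^{f(y,y')}p(y)\,dy\le1+e^{-M/2}\zeta^{-1}(2\pi\delta^2)^{-q/2}=1+o(1)$. The Donsker–Varadhan inequality gives $I(Y;Y')\ge\mathbb Ef-o(1)$. Letting $\zeta\downarrow0$, the first bracket is at least $H_n-o(1)$.

The second bracket is therefore at most $K+o(1)$. Pass to a weak limit of $(S,Y,S')$ and use lower semicontinuity.

(b) Take $(S,Y,S')$ nearly attaining $\inf J$. Redraw $S'$ from $P_S$ conditioned on its cell in a fine finite partition. This does not increase $I(S;S'\mid Y)$, changes the cost arbitrarily little, and makes $I(S,Y;S')$ finite.

Put $Y'=Y+\delta Z$, with $Z$ an independent standard normal vector. Then
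$$I(S,Y;S',Y')=h(Y')-\tfrac q2\log(2\pi e\delta^2)+I(S,Y;S')-I(Y';S').$$
Lower semicontinuity of relative entropy and convergence of second moments give $\limsup h(Y')\le h(Y)$ and $\liminf I(Y';S')\ge I(Y;S')$. The response part of the cost has mean $q/2$. So the total is at most
$$H_n+I(S;S'\mid Y)+\tfrac\beta2\mathbb E|S-S'|^2+o(1).$$
A diagonal argument finishes the proof. ∎

### B.5 Proofs of the theorems

**Proof of Theorem 3.1.** Take $\lambda=1$. By tightness of couplings and lower semicontinuity, both $\mathcal E(\mu,\nu;c_n\wedge M)$ and $\mathcal E(\mu,\nu;c_n)$ tend to $\mathcal E_\beta(\mu,\nu)$. Proposition A.1 and (B.1) give convergence of the mean. By the Efron–Stein inequality, $R_nW_1(\mu_n,\nu_n)$ has variance $O(d^2/n)$. ∎

**Proof of Theorem 3.2.** Take $Q_n$ from Lemma B.4(b). By Assumption 3, some $G\in\mathcal G_n$ has $W_1(P_G,Q_n)=o(\varepsilon_n)$. Replace each right type by an optimally coupled type with law $Q_n$. This changes the expected matching cost by $o(\varepsilon_n)$, so Proposition A.1(b) gives
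$$\min_G\mathbb E\mathcal L_n(G)\le r_n+\varepsilon_n\{a_*+H_n+\inf J+o(1)\}.$$

The condition on $\lambda$ says that $r_n^{q+1}=o(\varepsilon_n)$, so the first term in (B.2) is $r_n-o(\varepsilon_n)$. Near-minimizers therefore satisfy
$$\mathcal E(P,P_G;c_n\wedge M)\le H_n+\inf J+o(1).$$
By Lemma B.4(a), their laws are tight and all limit points minimize $J$. ∎

**Proof of Theorem 3.3.** (a) Let $P_y$ be the law of $S$ given $Y=y$. For $-1\le t\le c$, put
$$Q_t=P+t(P-P_S\otimes P_Y),\qquad \nu_{t,y}=P_y+t(P_y-P_S).$$
Conditioning on $Y$ gives
$$J(Q_t)=\int\mathcal D(P_y,\nu_{t,y})\,P_Y(dy)+\tfrac12\Psi(t)+\tfrac12\Psi(0),\qquad \Psi(t)=\int\mathcal E_\beta(\nu_{t,y},\nu_{t,y})\,P_Y(dy).$$
By (F2) and dominated convergence, the first term is $o(t)$ as $t\downarrow0$. The function $\Psi$ is strictly concave, and by Jensen's inequality it is maximal at $t=-1$. Its right derivative at zero is therefore negative. Hence $J(Q_t)<J(P)$ for small $t>0$.

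For the remaining parts, minimizing $J$ amounts to minimizing
$$\Phi=I(S;S'\mid Y)-\beta\,\mathbb E\langle S,S'\rangle$$
over variables $S'\sim P_S$ defined jointly with $(S,Y)$. The infimum defining $J$ is attained, by tightness and lower semicontinuity.

(b) Assumption 1 gives $I(S;Y)<\infty$, so
$$I(S;S'\mid Y)=I(S;S')+I(S;Y\mid S')-I(S;Y).$$
Let $N_\rho$ be the law of two standard normal vectors with cross-covariance $\rho I_s$. Its log-density relative to the product law is $\beta\langle u,u'\rangle$ plus functions of one variable. Hence
$$\Phi=\text{constant}+\mathrm{KL}(P_{S,S'}\,\|\,N_\rho)+I(S;Y\mid S').$$
Both terms vanish exactly when $(S,S')\sim N_\rho$ and $S\to S'\to Y$ is a Markov chain. The kernel $Q^*$ achieves this. It is the only such kernel, because Gaussian smoothing is injective.

(c) Put $S_0=\nabla\phi(\bar s(Y))$. The conjugate $\phi^*$ is $1/L$-strongly convex, so
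$$\phi^*(S')\ge\phi^*(S_0)+\langle\bar s(Y),S'-S_0\rangle+\frac1{2L}|S'-S_0|^2 .$$
The variables $S'$ and $S_0$ have the same law, and $\phi^*(S_0)$ is integrable. Therefore
$$\mathbb E\langle\bar s(Y),S'-S_0\rangle\le-\frac1{2L}\mathbb E|S'-S_0|^2 .$$
The Donsker–Varadhan inequality, applied given $(Y,S')$, yields
$$\beta\,\mathbb E\langle S-\bar s(Y),S'-S_0\rangle\le I(S;S'\mid Y)+\frac{\beta^2v}2\mathbb E|S'-S_0|^2 .$$
Since $I(S;S_0\mid Y)=0$, these combine to give
$$\Phi(S')-\Phi(S_0)\ge\frac\beta2\Big(\frac1L-\beta v\Big)\mathbb E|S'-S_0|^2 .$$

(d) Let $C_*$ be the maximum of $\mathbb E\langle\bar s(Y),S'\rangle$ over couplings of $P_Y$ and $P_S$. Choosing such an $S'$ conditionally independent of $S$ given $Y$ shows that $\min\Phi\le-\beta C_*$. Every minimizer thus has $I(S;S'\mid Y)=O(\beta)$ and $\mathbb E\langle S,S'\rangle\ge C_*$.

In any weak limit as $\beta\downarrow0$, the variables $S$ and $S'$ are conditionally independent given $Y$. Hence $\mathbb E\langle\bar s(Y),S'\rangle\ge C_*$. Since $P_S$ has a density, the maximizing coupling of $S'$ and $\bar s(Y)$ is unique and is given by $\bar s(Y)=\mathsf T(S')$ (Brenier, 1991). ∎

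**Proof of Theorem 3.4.** *The limiting objective.* Write $J(b)=J(P_{G_b})$. Given $Y=y$, the laws of $S$ and $S'$ are $N(\theta y,1-\theta^2)$ and $N(by,1-b^2)$. At a given correlation $t$, the Gaussian coupling minimizes mutual information. Thus
$$J(b)=\beta-\beta\theta b+\min_{|t|<1}\{-\tfrac12\log(1-t^2)-xt\},\qquad x=\beta\sqrt{(1-\theta^2)(1-b^2)} .$$
The optimal $t$ solves $t/(1-t^2)=x$, and
$$J'(b)=-\beta\theta+\beta^2(1-\theta^2)\,b\,(1-t^2).$$
This is negative for $b\le0$ and strictly increasing on $[0,1]$. At $b=1$ it is nonpositive exactly when $\rho\le\theta$. If $\rho>\theta$, it vanishes at $b=\theta/\rho$, where $1-t^2=(1-\rho^2)/(1-\theta^2)$. So $J$ decreases strictly up to $b_*$ and increases strictly afterward.

Let $m_r(b)=\mathbb E\min(r,|Y-\tilde Y|)$, where $Y-\tilde Y\sim N(0,2-2\theta b)$. For bounded $r$, we have $m_r(b)=r-O(r^2)$, and differentiation gives
$$m_r(b_0)-m_r(b)\ge cr^2(b-b_0)\qquad\text{for } b_0<b. \tag{B.3}$$

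Passing to subsequences, assume that $r_n$ has a limit in $[0,\infty]$. If $r_n\to\infty$, Lemma 2.1 and the uniform law of large numbers give $\mathcal L_n(G_b)\to m_\infty(b)$ uniformly, and so $\hat b\to1$. From now on, assume that $r_n$ is bounded.

*Upper bound.* We show that, for fixed $|b|<1$,
$$\mathbb E\mathcal L_n(G_b)\le m_{r_n}(b)+\varepsilon_n\{a_*+H_n+J(b)\}+o(\varepsilon_n+r_n^2). \tag{B.4}$$

We need two couplings. For the first, put $Y'=\sqrt{1-\delta^2}\,Y+\delta Z'$ with $Z'$ an independent standard normal variable. Couple the residuals $S-\theta Y$ and $S'-bY'$ optimally, independently of $(Y,Y')$. This gives
$$\mathcal E(P,P_{G_b};c_n)\le H_n+J(b)+o(1).$$

The second applies to any two laws with bounded second moments and the same response marginal. Couple them conditionally independently given a common value of $\lfloor Y/\delta\rfloor$. The information is $O(\log d)$ and the expected cost is $O(1)$, so $\mathcal E=O(\log d)$.

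Match index $i$ to itself when $|Y_i-\tilde Y_i|\le r_n$, and let $F$ denote this event for a generic index. The remaining types are i.i.d., with marginals $\mu',\nu'$ obtained by conditioning on $F^c$. The pair $(Y,\tilde Y)$ is exchangeable, so $\mu'$ and $\nu'$ have the same response marginal.

The number of remaining indices is binomial with success probability $p=\mathbb P(F^c)$, which is bounded below. Apply Proposition A.1(b) to these indices, using the identity permutation on the exponentially unlikely event that fewer than $pn/2$ remain. This gives
$$\mathbb E\mathcal L_n(G_b)\le m_{r_n}(b)+p\,\varepsilon_n\{a_*+\log(1/p)+\mathcal E(\mu',\nu';c_n)\}+o(\varepsilon_n).$$
If $r_n$ has a positive limit, the second coupling proves (B.4), because $\varepsilon_n\log d\to0$.

Suppose $r_n\to0$. Both $\mathbb P(F\mid A)$ and $\mathbb P(F\mid B)$ are at most $\tau=Cr_n$. Hence
$$\mu'=(1-\tau)P+\tau\mu'',\qquad \nu'=(1-\tau)P_{G_b}+\tau\nu'',$$
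where $\mu''\le3P$ and $\nu''\le3P_{G_b}$ have the same response marginal. Mix the two couplings with weights $1-\tau$ and $\tau$. Mixing adds at most the binary entropy of $\tau$ to the information, so
$$\mathcal E(\mu',\nu';c_n)\le H_n+J(b)+O(r_n\log d)+o(1).$$
Since $\varepsilon_nr_n\log d=o(r_n^2)$, (B.4) follows.

*Comparison.* Let $b_n\to b_0$ be near-minimizers. By (B.2), Lemma B.4(a) and (B.4), every fixed $|b|<1$ satisfies
$$m_{r_n}(b_n)-m_{r_n}(b)+\varepsilon_n\{J(b_0)-J(b)\}\le o(\varepsilon_n+r_n^2).$$
If $b_0<b_*$, any $b\in(b_0,b_*)$ contradicts this inequality, by (B.3) and the monotonicity of $J$. This proves (a).

Finally, $r_n^2/\varepsilon_n\asymp\lambda d^{3/2}$. If this ratio tends to zero, the inequality forces $b_0$ to minimize $J$. If it tends to infinity, (B.3) forces $b_0=1$. This proves (b). The last assertion follows because $\rho\le\theta$ is equivalent to $\alpha\le-\frac12\log(1-\theta^2)$. ∎

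**Proof of Corollary 3.5.** All types lie in a fixed compact set, so $c_n\le M$ for large $n$. Apply Proposition A.1, (B.1) and Lemma B.3 to both distances. Uniformly in $G$, the objective multiplied by $\beta_nR_n$ equals a term not depending on $G$, plus $\mathcal D(P,P_G)+o_{\mathbb P}(1)$.

By (F2), $\min_G\mathcal D(P,P_G)\to0$. Hence $\mathcal D(P,P_{\check G})\to0$ in probability, and (F2) gives the conclusion. ∎
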